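# Convergence Rates for Regularized Solutions on Weighted Designs, and the Critical Exponent of the Regularization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathscr Ku=f$ be an equation of the first kind whose right side is observed at $n$ points with uncorrelated errors, and let $u_{n\alpha}$ minimize $\sum w_i(\mathscr Ku(x_i)-d_i)^2+\alpha\|u\|_W^2$, where the weights are positive with sum 1. Of the operator we assume only that the kernel of $\mathscr K\mathscr K^*$ is continuous, with eigenvalues of order $j^{-2p}$, $p>1/2$. We show that the points and weights can be chosen, independently of $\alpha$ and $f$, so that Lukas's upper estimate of the expected error holds with no quadrature hypothesis. The result covers every smoothness index $s>1/2p$ and every norm index $0\le\mu<2-1/2p$ with $\mu\le s$. It requires that $n$ exceed $\alpha^{-\theta/2p}$ by a constant factor or, in one range, a logarithmic factor. The exponent $\theta$ is explicit, and for $s>\mu$ no choice of points and weights can lower it for this class of kernels. In the norm of $W$ it equals 1 for $1\le s\le2$, and $(4q+1)/(2q+1)$, $q=p(s-2)$, for $2<s\le3-1/2p$.

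**1. Introduction.** Suppose that the equation
$$\mathscr Ku(x)=\int_0^1K(x,t)u(t)\,dt=f(x),\qquad 0\le x\le1,$$
is to be solved in a real Hilbert space $W$ from observations $d_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$. By a *design* we mean points $x_1,\dots,x_n$, not necessarily distinct, together with weights $w_i>0$ of sum 1. The regularized solution $u_{n\alpha}$ minimizes
$$\sum_{i=1}^nw_i(\mathscr Ku(x_i)-d_i)^2+\alpha\|u\|_W^2.\tag{1.1}$$
We ask how fast $\alpha$ may tend to 0, for a well-chosen design, before the usual error estimate breaks down.

We use the framework of Lukas [15]. Each functional $u\mapsto\mathscr Ku(x)$ is assumed bounded on $W$, with representer $\eta_x$, and $Q(x,y)=(\eta_x,\eta_y)_W$ is assumed continuous. Let $\mathscr Q$ be the integral operator with kernel $Q$, and let
$$Q(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)$$
be the Mercer expansion, with $\lambda_j$ nonincreasing and of order $j^{-2p}$, $p>1/2$. For $\mu\ge0$, the space $H_\mu$ consists of the functions $f=\sum f_j\phi_j$ with
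$$\|f\|_\mu^2=\sum_j\lambda_j^{-\mu}f_j^2<\infty.$$
Solutions are measured by $\|u\|_\mu=\|\mathscr Ku\|_\mu$, and $\mathscr K^\dagger f$ denotes the solution in the corresponding completed space. For $\mu=1$ this is the norm of $W$ on $N(\mathscr K)^\perp$, and $H_1$ has reproducing kernel $Q$.

The set
$$\Omega=\Big\{x:\ \sum_j\frac{\phi_j(x)^2}{j(1+\ln j)^2}<\infty\Big\}$$
has measure 1. If $f\in H_s$ and $s>1/2p$, the series $\sum f_j\phi_j(x)$ converges absolutely on $\Omega$, and we take its sum as $f(x)$. For $s\ge1$ the series gives the continuous representative on all of $[0,1]$. For $s<1$, design points are understood to lie in $\Omega$.

The condition for a minimum in (1.1) shows that $g=\mathscr Ku_{n\alpha}$ satisfies
$$\alpha g=\sum_iw_i(d_i-g(x_i))\,Q(\cdot,x_i).\tag{1.2}$$
The expected squared error is the squared bias plus the variance:
$$E\|u_{n\alpha}-\mathscr K^\dagger f\|_\mu^2=\|Eu_{n\alpha}-\mathscr K^\dagger f\|_\mu^2+E\|u_{n\alpha}-Eu_{n\alpha}\|_\mu^2.\tag{1.3}$$
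We compare $Eu_{n\alpha}$ with the continuous regularized solution $u_\alpha$, given by $\mathscr Ku_\alpha=\mathscr Q(\mathscr Q+\alpha)^{-1}f$. For $f\in H_s$, $s\ge\mu$, put $s_*=\min\{s,\mu+2\}$. By [15, Theorem 3.1],
$$\|u_\alpha-\mathscr K^\dagger f\|_\mu\lesssim\alpha^{(s_*-\mu)/2}\|f\|_s,\tag{1.4}$$
and when $s\ge\mu+2$ the left side is asymptotic to $\alpha\|f\|_{\mu+2}$ as $\alpha\to0$.

The main theorem of [15] concerns the weights $w_i=1/n$. It assumes that, for some $0<\nu<1-1/4p$ and $k_n\to0$,
$$\Big|\int_0^1fg-\sum_iw_if(x_i)g(x_i)\Big|\le k_n\|f\|_\nu\|g\|_\nu\qquad(f,g\in H_1).\tag{1.5}$$
It also requires $s\ge\max\{\nu,\mu\}$, $\mu<2-\nu-1/2p$, $\alpha\to0$ and $k_n\alpha^{-\nu-1/4p}\to0$, with a further condition when $\mu>\nu$ and $s>\nu+2$. The conclusion is
$$E\|u_{n\alpha}-\mathscr K^\dagger f\|_\mu^2\lesssim\alpha^{s_*-\mu}\|f\|_s^2+\frac{\sigma^2}{n}\alpha^{-\mu-1/2p},\tag{1.6}$$
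where $\sigma^2$ is the error variance, together with a lower bound that has the same order when $s\ge\mu+2$. Hypothesis (1.5) is verified in [15] for operators that map into Sobolev spaces. Even for the periodic Sobolev kernel the best possible $k_n$ is of order $n^{-p\nu}$, so that $n\alpha^{1/p}\to\infty$ is needed. Related estimates are due to Cox [7] and to Nychka and Cox [17].

Much of the later work treats independent random points. Optimal rates were found by Caponnetto and De Vito [5] for $\mu=0$, and by Blanchard and Mücke [3] for $0\le\mu\le1\le s$. Fischer and Steinwart [10] admit $s<1$, with rates that depend on an $L^\infty$ embedding. Li, Gan, Shi and Lin [14] obtain exact asymptotics for $\mu=0$ under a bound on the eigenfunctions. For chosen points and weights, Dolbeault, Krieg and Ullrich [9] and Chkifa, Dolbeault, Krieg and Ullrich [6] proved optimal $L^2$ bounds for least squares on finite-dimensional subspaces, for every kernel of finite trace.

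Here we prove (1.6) for every kernel of the above class, on a suitable weighted design, and we determine the exponent of the smallest admissible $\alpha$. The case $s_*\le2$ needs only a norm discretization of the kind supplied by [6] and [9], and should be regarded as an adaptation of those results. The principal new case is $s_*>2$, which includes the fastest rates of (1.1) in the norm of $W$. There the design must also integrate certain products $\phi_i\phi_j$ very accurately, and a different exponent appears. Unlike the theorem of [15], our upper bounds concern a design chosen for the kernel and say nothing about a prescribed one. We allow weights because two-sided discretization with equal weights is impossible in general [6, Example 9].

The results are stated in Section 2. Section 3 constructs the design, Sections 4 and 5 treat the bias and the variance, and Section 6 gives the lower bounds.

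**2. Main Results.** Besides the continuity of $Q$, we use two hypotheses.

*Assumptions.* 2.1. $E\varepsilon_i=0$ and $E\varepsilon_i\varepsilon_j=\sigma^2\delta_{ij}$.

2.2. $a_1j^{-2p}\le\lambda_j\le a_2j^{-2p}$ for all $j$, where $a_1>0$ and $p>1/2$.

For lower estimates of the variance only, we also use the regularity condition of [14], in the form
$$\sum_{j\le m}\phi_j(x)^2\le Am\quad\text{for all $m$ and $x$}.\tag{2.1}$$

Throughout, $0\le\mu<2-1/2p$, $s>1/2p$ and $s\ge\mu$. The constants implied by $\lesssim$, $\gtrsim$ and $\approx$, and the small constant $c>0$, depend only on $p,a_1,a_2,s,\mu$, and on $A$ or $\nu$ where these occur. Put
$$N=\alpha^{-1/2p},\qquad\psi(t)=1+|\ln(n/t)|,\qquad q=p(s-2),\qquad r=p(2-\mu)>\tfrac12.$$
If $s_*\le2$, let $\theta=1$, $\kappa=1/2$ and $\gamma=0$. If $s_*>2$, let
$$\kappa=\min\{r,q+\tfrac12\},\qquad\theta=1+\frac{p(s_*-2)}{\kappa},\qquad\gamma=\begin{cases}0,&r<q+\frac12,\\2q+4,&r\ge q+\frac12.\end{cases}$$

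THEOREM 2.1. *Under Assumptions 2.1 and 2.2, there is for each $n$ a design with $w_i\le2/n$, depending only on $n$ and the eigenfunctions, with the following properties. If $f\in H_s$ and $1\le N\le cn$, then*
$$\|Eu_{n\alpha}-u_\alpha\|_\mu\lesssim\Big[\Big(\frac Nn\Big)^{1/2}\psi(N)^3+\Big(\frac{N^\theta}{n}\Big)^{\kappa}\psi(N)^\gamma\Big]\alpha^{(s_*-\mu)/2}\|f\|_s.\tag{2.2}$$
*If also $N^\theta\psi(N)^{\gamma/\kappa}\le n$, then*
$$E\|u_{n\alpha}-\mathscr K^\dagger f\|_\mu^2\lesssim\alpha^{s_*-\mu}\|f\|_s^2+\frac{\sigma^2}{n}\alpha^{-\mu-1/2p}.$$
*Suppose further that (2.1) holds, that $s\ge\mu+2$, and that $\alpha\to0$ with $N^\theta\psi(N)^{\gamma/\kappa}=o(n)$. Then, for fixed $f$ and all large $n$,*
$$E\|u_{n\alpha}-\mathscr K^\dagger f\|_\mu^2\approx\alpha^2\|f\|_{\mu+2}^2+\frac{\sigma^2}{n}\alpha^{-\mu-1/2p}.$$

*Proof.* Take the design of Theorem 3.1. (For the finitely many $n$ it omits, no $N$ is admissible if $c$ is small.) Estimate (2.2) is Theorem 4.1. The bracket in (2.2) is bounded under the hypothesis of the second assertion, and tends to 0 under that of the third. Both assertions now follow from (1.3), (1.4), the asymptotic relation after (1.4), and Theorem 5.1. □

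To state the converse, let
$$\mathscr B_{n\alpha}=\inf_{\text{designs}}\ \sup_{\|f\|_s\le1}\|Eu_{n\alpha}-\mathscr K^\dagger f\|_\mu.$$
The infimum is over all $n$-point designs, which may now depend on $\alpha$, $s$ and $\mu$.

THEOREM 2.2. (a) *For the periodic kernel*
$$Q(x,y)=\sum_{j\in\mathbb Z}(1+|j|)^{-2p}e^{2\pi\mathrm ij(x-y)},\tag{2.3}$$
*we have $\mathscr B_{n\alpha}\gtrsim n^{-r}$ for all $n$ and $\alpha$. If $s_*>2$ and $r\le q+1/2$, this reads*
$$\mathscr B_{n\alpha}\gtrsim(N^\theta/n)^\kappa\alpha^{(s_*-\mu)/2}.$$

(b) *Let $s_*>2$ and $r>q+1/2$, and let $\alpha=\alpha(n)$ satisfy $N\le n\le N^\theta$. There is an integral operator on $W=L^2[0,1]$, with $Q$ continuous and $j^{-2p}\le\lambda_j\le4^pj^{-2p}$, such that for infinitely many $n$*
$$\mathscr B_{n\alpha}\gtrsim(N^\theta/n)^\kappa(\ln n)^{-q-2}\alpha^{(s_*-\mu)/2}.$$

The proof is in Section 6. Thus, for $s_*>2$, the second term in (2.2) has the correct order when $r<q+1/2$. When $r\ge q+1/2$, a logarithmic factor separates our bounds, and we have not determined it. The exponent is determined in every case.

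COROLLARY 2.1. *Let $s>\mu$ and $\alpha=n^{-2p/\vartheta}$, $\vartheta>0$. If $\vartheta>\theta$, then $\mathscr B_{n\alpha}=O(\alpha^{(s_*-\mu)/2})$ for every continuous kernel satisfying Assumption 2.2. If $\vartheta<\theta$, this is false for some such kernel.*

*Proof.* Here $n=N^\vartheta$. The first statement follows from (2.2) and (1.4). If $1\le\vartheta<\theta$, then $s_*>2$ and Theorem 2.2 applies. If $\vartheta<1$ and $s>\mu+2$, use Theorem 2.2(a) and $r\le2p$. If $\vartheta<1$ and $s\le\mu+2$, note that some nonzero $f$ in the span of $\phi_1,\dots,\phi_{n+1}$ vanishes at all the design points. Hence $\mathscr B_{n\alpha}\ge\lambda_{n+1}^{(s-\mu)/2}$, while $\lambda_{n+1}/\alpha\to\infty$. □

For the norm of $W$, that is for $\mu=1$, the critical exponent is
$$\theta=\begin{cases}1,&1<s\le2,\\[2pt]\dfrac{4p(s-2)+1}{2p(s-2)+1},&2\le s\le3-1/2p,\\[6pt]s-1,&3-1/2p\le s\le3,\\2,&s\ge3.\end{cases}$$

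COROLLARY 2.2. *Under Assumptions 2.1 and 2.2, let $\epsilon>0$ and let $\sigma=\sigma(n)$ satisfy*
$$n^{1-(2ps_*+1)/\theta+\epsilon}\le\sigma^2\le n.$$
*With the design of Theorem 2.1 and $\alpha=(\sigma^2/n)^{2p/(2ps_*+1)}$, we have for $f\in H_s$ and all large $n$*
$$E\|u_{n\alpha}-\mathscr K^\dagger f\|_\mu^2\lesssim(1+\|f\|_s^2)\,(\sigma^2/n)^{2p(s_*-\mu)/(2ps_*+1)}.$$

*Proof.* We have $N\ge1$, and $N^\theta\le n^{1-\epsilon'}$ for some $\epsilon'>0$. Apply Theorem 2.1. □

Since $\theta<2ps_*+1$, the corollary covers every fixed $\sigma>0$.

In part of the range the weights can be dispensed with, if the points may depend on $\alpha$. The argument uses one-sided discretization, in the spirit of Bartel, Schäfer and Ullrich [1] and of [6]. It is given at the end of Section 5.

THEOREM 2.3. *Under Assumptions 2.1 and 2.2, let $0\le\mu\le1\le s\le2$ and $1\le N\le cn$. There are $n$ points, depending on $\alpha$, for which (1.6) holds with $w_i=1/n$ for all $f\in H_s$.*

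Finally, the quadrature rate that [15, Theorem 2.5] gives for periodic Sobolev spaces is available for every kernel once weights are allowed. The proof in [15] uses the fact that these spaces are algebras. Positive rules for a single integrand in a general reproducing kernel space are studied in [11] and [16]; here the product $fg$ need not belong to any $H_\nu$.

THEOREM 2.4. *Under Assumption 2.2, for all large $n$ and every $\nu>1/2p$, the design of Theorem 2.1 satisfies the inequality in (1.5) for all $f,g\in H_\nu$, with $k_n\lesssim n^{-p\nu}$. For the kernel (2.3), every design has $k_n\gtrsim n^{-p\nu}$.*

The two parts are proved in Sections 3 and 6.

**3. Construction of the Design.** We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\|\cdot\|$ for the operator norm.

The first lemma is a variant of the matrix partial coloring theorem of Reis and Rothvoss [18], to which linear constraints were added in [12] and [13]. We need it for many operators at once, and with traces in place of dimensions. The barrier is that of Batson, Spielman and Srivastava [2], in the dimension-free form of [6]. The estimate of its Hessian follows the idea of Lau, Wang and Zhou [13].

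LEMMA 3.1. *For $0\le l\le l_0$, let $v_{l1},\dots,v_{lm}\in\ell^2$ and $S_l=\sum_kv_{lk}v_{lk}^T$, and suppose that $\|S_l\|\le2$ and $\operatorname{tr}S_l\le\tau_l$. Let $V\subset\mathbb R^m$ be a subspace of codimension at most $m/8$. Then some $z\in V\cap[-1,1]^m$ has at least $m/4$ coordinates equal to $-1$ and satisfies*
$$\Big\|\sum_kz_kv_{lk}v_{lk}^T\Big\|\le536\,(l+1)^3(\tau_l/m)^{1/2},\qquad0\le l\le l_0.$$

*Proof.* Discard any $l$ with $S_l=0$. For each index $b=(l,\pm)$, put
$$\omega_b=\frac1{4(l+1)^2},\qquad a_b=\frac1{\omega_bm},\qquad h_b=(a_b\tau_l)^{1/2},$$
so that $\sum_b\omega_b\le1$. Regard $A_b(z)=\pm\sum_kz_kv_{lk}v_{lk}^T$ as an operator on the finite-dimensional range of $S_l$. For $\xi_b\ge0$ with $\xi_b>\lambda_{\max}(A_b(z))$, let
$$Y_b=(\xi_b-A_b(z))^{-1},\qquad\Phi_b=\xi_b+a_b\operatorname{tr}(S_lY_b),\qquad\Psi=\sum_b\frac{\omega_b}{h_b}\Phi_b.$$
We minimize $\Psi-65|z|^2/m$ over $z\in V\cap[-1,1]^m$ and all the $\xi_b$. The minimum is attained: $S_l$ is positive definite on its range, so $\Phi_b\to\infty$ both as $\xi_b\to\infty$ and as $\xi_b-\lambda_{\max}(A_b(z))\to0$.

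The value at $z=0$, $\xi_b=h_b$ is at most 2. Hence $\Psi\le67$ at a minimizer, and there
$$\lambda_{\max}(A_b(z))\le\Phi_b\le67h_b/\omega_b.$$
Taking both signs gives the stated norm bound.

We now show that at least $m/2$ coordinates of $z$ are $\pm1$. Fix $b$ and omit the indices $b$ and $l$. Since $\xi$ may be increased, $\partial\Phi/\partial\xi\ge0$, that is, $a\operatorname{tr}(SY^2)\le1$. By the Cauchy–Schwarz inequality and $\|S\|\le2$,
$$\sum_kv_k^TYv_k=\operatorname{tr}(SY)\le(\tau/a)^{1/2}=\omega mh,\qquad\sum_kv_k^TYSYv_k\le2/a.$$
Call $k$ good if $v_k^TYv_k\le8h$ for every $b$. By the first inequality, all but at most $m/8$ indices are good.

The second derivative of $\Phi$ with respect to $z$ in a direction $y$ is
$$2a\operatorname{tr}\big(YSY\,A(y)YA(y)\big)\ge0.$$
In the $k$th coordinate direction it equals $2a(v_k^TYSYv_k)(v_k^TYv_k)$, and the sum of these numbers over good $k$ is at most $32h$. So the Hessian of $\Psi$ in $z$ is positive semidefinite, with trace at most 32 on the good coordinates.

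Suppose that more than $m/2$ coordinates of $z$ lie in $(-1,1)$. The vectors of $V$ supported on the good ones among them form a space of dimension greater than $m/4$. This space contains a unit vector along which the second derivative of $\Psi$ is at most $128/m$. The second derivative of $65|z|^2/m$ is $130/m$, which contradicts minimality. Replacing $z$ by $-z$ if necessary completes the proof. □

Let $\phi(x)=(\phi_j(x))_{j\ge1}$. For a rule with points in $\Omega$, define the symmetric matrix $Z$ by
$$Z_{ij}=\sum_kw_k\phi_i(x_k)\phi_j(x_k)-\delta_{ij}.$$
Let $\zeta(y)=1$ for $0<y\le1$, and $\zeta(y)=y^{-1/2}(1+\ln y)^{-1}$ for $y>1$. For $t\ge1$, let $D_t$ be the diagonal matrix with entries $\zeta(j/t)$. These entries increase with $t$, and
$$\operatorname{tr}D_t^2\le t\int_0^\infty\zeta^2=2t.$$
Also $D_t\phi(x)\in\ell^2$ for $x\in\Omega$, so $D_tZD_t$ is bounded. We write $P_t$ for the projection onto the coordinates $j\le t$. Differentiation shows that
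$$y\psi(y)^2\le2t\psi(t)^2\qquad(0<y\le t\le n).\tag{3.1}$$

THEOREM 3.1. *There are absolute constants $c_0,C>0$ such that, for each $n\ge1/c_0$, some design with points in $\Omega$ and $w_i\le2/n$ has the following properties.*

(i) *$Z_{ij}=0$ whenever $j\le n$ and $ij\psi(j)^2\le c_0n$.*

(ii) *For $1\le t\le c_0n$,*
$$\|D_tZD_t\|\le C(t/n)^{1/2}\psi(t)^3,\qquad\sum_iw_i|D_t\phi(x_i)|^2\le4t.$$

*Proof.* Let $t_l=2^{-l}c_0n$ for $0\le l\le l_0$, where $1\le t_{l_0}<2$. Let $\mathcal F$ consist of the constant 1, the functions $|D_{t_l}\phi|^2$, and the products $\phi_i\phi_j$ named in (i). By (3.1), the number of these products is at most
$$\sum_{j\le n}\frac{c_0n}{j\psi(j)^2}\le2c_0n\int_0^n\frac{dy}{y\psi(y)^2}=2c_0n.$$
Thus $\mathcal F$ has at most $4c_0n\le n/16$ members, provided $c_0\le1/64$.

The Richter–Tchakaloff theorem [19, Theorem 1.24] states that any finite family of integrable functions on a measure space is integrated exactly by some finite rule with positive weights. Put $D=D_{t_0}$, and choose $R$ with $\sum_{j>R}\zeta(j/t_0)^2\le n^{-2}$. Apply the theorem on $\Omega$ to $\mathcal F$ and all $\phi_i\phi_j$ with $i,j\le R$.

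For this rule, the positive operator $D(\mathrm{Id}+Z)D$ agrees with $D^2$ on the leading $R\times R$ block and has the same trace. Its trailing block therefore has trace at most $n^{-2}$, and by positivity its off-diagonal blocks have norm at most $n^{-1}$. Hence $\|D_{t_l}ZD_{t_l}\|\le\|DZD\|\le3/n$ for all $l$.

We now thin the rule. Suppose that it has $m>n/2$ points, is exact on $\mathcal F$, and satisfies $\|D_{t_l}ZD_{t_l}\|\le1$ for all $l$. Apply Lemma 3.1 with $v_{lk}=w_k^{1/2}D_{t_l}\phi(x_k)$, $\tau_l=2t_l$, and
$$V=\Big\{z:\ \sum_kz_kw_kF(x_k)=0\text{ for all }F\in\mathcal F\Big\}.$$
The weights $w_k(1+z_k)$ are nonnegative and are again exact on $\mathcal F$, and at most $3m/4$ of them are nonzero.

The successive values of $m$ decrease geometrically and exceed $n/2$. After any number of steps we therefore have
$$\|D_{t_l}ZD_{t_l}\|\le C_1(l+1)^3(t_l/n)^{1/2}=C_1c_0^{1/2}(l+1)^32^{-l/2},$$
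with $C_1$ independent of $c_0$. Fix $c_0$ so small that the right side never exceeds 1. The process then continues until at most $n/2$ points remain.

Split the $k$th remaining point into $\lceil nw_k/2\rceil$ copies, sharing its weight equally. This gives at most $n$ points, with weights at most $2/n$, and further splitting gives exactly $n$. The matrix $Z$ is unchanged, and (i) holds by exactness. For (ii), choose $l$ with $t\le t_l<2t$ and note that $l+1\lesssim\psi(t)$. □

Until Section 6 we use this design. By (i) and (3.1),
$$P_JZP_{I_J}=0\quad\text{for }1\le J\le n,\qquad\text{where }I_J=\frac{c_0n}{2J\psi(J)^2}.\tag{3.2}$$
By (ii) with $t=t_0=c_0n$,
$$\|P_JZP_I\|\lesssim\frac1{\zeta(J/t_0)\,\zeta(I/t_0)}\qquad(I,J\ge1).\tag{3.3}$$
Using (ii) with $t=J$ when $J\le c_0n$, and (3.3) otherwise, we obtain
$$\|P_JZP_I\|\lesssim(J/n)^{1/2}\psi(J)^3\qquad(1\le I\le\min\{J,n\}).\tag{3.4}$$

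*Proof of the upper bound in Theorem 2.4.* The quadrature error is $\sum Z_{ij}f_ig_j$. Let $I$ and $J$ run through $1,2,4,\dots$, and let $Z^{JI}$ be the block of $Z$ with rows in $(J/2,J]$ and columns in $(I/2,I]$. Put $\beta=p\nu>1/2$. By symmetry it is enough to show that
$$\sum_{I\le J}(IJ)^{-\beta}\|Z^{JI}\|\lesssim n^{-\beta}.$$
For $J\le n$, only the blocks with $I>I_J$ contribute. By (3.4), their total is at most a constant times
$$\sum_{J\le n}(JI_J)^{-\beta}(J/n)^{1/2}\psi(J)^3\lesssim n^{-\beta}\sum_{J\le n}(J/n)^{1/2}\psi(J)^{3+2\beta}\lesssim n^{-\beta}.$$
For $J>n$, use (3.3) together with
$$\sum_I\frac{I^{-\beta}}{\zeta(I/t_0)}\lesssim1,\qquad\sum_{J>n}\frac{J^{-\beta}}{\zeta(J/t_0)}\lesssim n^{-\beta}.\qquad□$$

**4. Estimates of the Bias.** We identify a function with its sequence of coefficients. Put
$$\Lambda=\operatorname{diag}(\lambda_j),\quad T=\Lambda(\Lambda+\alpha)^{-1},\quad\Theta_a=\operatorname{diag}\big(\min\{1,(N/j)^a\}\big),\quad D=D_N,$$
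and let $\delta=\|DZD\|$. By Theorem 3.1, $\delta\lesssim(N/n)^{1/2}\psi(N)^3$. Assumption 2.2 gives $T\approx\Theta_{2p}$ entry by entry. In the same sense,
$$\Theta_a\lesssim D\ \ (a>\tfrac12),\qquad D^{-1}T\lesssim\Theta_a\ \ (0<a<2p-\tfrac12),\qquad\Lambda^{-\mu/2}T\lesssim\alpha^{-\mu/2}\Theta_r.\tag{4.1}$$
Here, and in the next two lemmas, constants may also depend on $a$.

Since $2p-\frac12>\frac12$, the matrix $D^{-1}TD^{-1}$ is bounded uniformly in $N$. There is therefore a constant $c_1\in(0,c_0]$ such that
$$\delta\,\|D^{-1}TD^{-1}\|\le\tfrac12\qquad\text{for }1\le N\le c_1n.\tag{4.2}$$
We take $c\le c_1$.

If $h$ belongs to one of the spaces $H_s$ with $s>1/2p$, then $D^{-1}h\in\ell^2$ and $\sum w_ih(x_i)\phi(x_i)=h+Zh$. This applies to $f$ and to $g=\mathscr Ku_{n\alpha}\in H_1$. Thus (1.2) becomes
$$g+TZg=T\sum_iw_id_i\phi(x_i).\tag{4.3}$$

LEMMA 4.1. *Let $\frac12<a<2p-\frac12$ and $1\le N\le c_1n$. If $D^{-1}h$ and $Dy$ belong to $\ell^2$ and $h+TZh=Ty$, then*
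$$\|Ty\|_\mu\lesssim\alpha^{-\mu/2}|\Theta_ry|,\qquad\|h-Ty\|_\mu\lesssim\alpha^{-\mu/2}\delta\,|\Theta_ay|.$$

*Proof.* The first bound follows from (4.1). Next,
$$D^{-1}h=D^{-1}Ty-(D^{-1}TD^{-1})(DZD)D^{-1}h,$$
so (4.2) gives $|D^{-1}h|\le2|D^{-1}Ty|\lesssim|\Theta_ay|$. Since $r>1/2$,
$$\|TZh\|_\mu\lesssim\alpha^{-\mu/2}|DZh|\le\alpha^{-\mu/2}\delta\,|D^{-1}h|.\qquad□$$

Let $e=f-Tf$ be the continuous regularization error. The exactness property (3.2) enters through the next lemma.

LEMMA 4.2. *Let $\|f\|_s\le1$, $a>1/2$ and $1\le N\le c_1n$. If $s_*\le2$, then $|\Theta_aZe|\lesssim\delta\alpha^{s_*/2}$. If $s_*>2$, then*
$$|\Theta_aZe|\lesssim\delta\alpha^{s_*/2}+\alpha\begin{cases}(N/n)^a,&a<q+\frac12,\\(N/n)^{q+1/2}\psi(N)^{2q+4},&a\ge q+\frac12.\end{cases}$$

*Proof.* We have $|e_j|\le\min\{1,\alpha/\lambda_j\}|f_j|$. Hence
$$|e_j|\lesssim\alpha^{s_*/2}\min\{1,(N/j)^{ps_*}\}\,\lambda_j^{-s_*/2}|f_j|$$
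for all $j$ if $s_*\le2$, and for $j>N$ in any case. Recall that $ps_*>1/2$. When $s_*\le2$ it follows that $|D^{-1}e|\lesssim\alpha^{s_*/2}$, and so $|\Theta_aZe|\lesssim|DZe|\lesssim\delta\alpha^{s_*/2}$.

When $s_*>2$, the same argument bounds the contribution of $e-P_Ne$. For the remaining part we use
$$|e_j|\lesssim\alpha j^{-q}\lambda_j^{-s/2}|f_j|.$$
Let $J$ run through $N,2N,4N,\dots$. If $J\le n$, then by (3.2) only the coordinates $j>I_J$ of $e$ affect $P_JZP_Ne$. So (3.4) gives
$$|P_JZP_Ne|\lesssim\alpha\begin{cases}(J/n)^{q+1/2}\psi(J)^{2q+3},&J\le n,\\(J/n)^{1/2}\psi(J)^3,&J>n.\end{cases}$$
Since $|\Theta_ay|\lesssim\sum_J(N/J)^a|P_Jy|$ for any $y$, we obtain
$$|\Theta_aZP_Ne|\lesssim\alpha\Big(\frac Nn\Big)^a\Big[\sum_{J\le n}\Big(\frac Jn\Big)^{q+1/2-a}\psi(J)^{2q+3}+\sum_{J>n}\Big(\frac Jn\Big)^{1/2-a}\psi(J)^3\Big].$$
The second sum is bounded, and so is the first if $a<q+1/2$. If $a\ge q+1/2$, the first sum has $O(\psi(N))$ terms, the largest being the one with $J=N$. □

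THEOREM 4.1. *Under Assumptions 2.1 and 2.2, the design of Theorem 3.1 satisfies (2.2) for $f\in H_s$ and $1\le N\le c_1n$.*

*Proof.* Let $\|f\|_s\le1$ and $h=Eg-Tf$, so that $\|h\|_\mu=\|Eu_{n\alpha}-u_\alpha\|_\mu$. Taking expectations in (4.3) gives $h+TZh=TZe$, which is the perturbation identity of [15, Section 4] in coordinates. By Lemma 4.1,
$$\|h\|_\mu\lesssim\alpha^{-\mu/2}\big(|\Theta_rZe|+\delta\,|\Theta_aZe|\big)\qquad(\tfrac12<a<2p-\tfrac12).$$
If $s_*\le2$, Lemma 4.2 finishes the proof.

If $s_*>2$, then $\mu>0$ and $r<2p$, so we may also require $a>r-1/2$. Then $\min\{a,q+\frac12\}+\frac12>\kappa$, and therefore
$$\delta\,(N/n)^{\min\{a,q+1/2\}}\psi(N)^{2q+4}\lesssim(N/n)^\kappa.$$
Applying Lemma 4.2 with the exponents $r$ and $a$ gives
$$\|h\|_\mu\lesssim\delta\alpha^{(s_*-\mu)/2}+\alpha^{1-\mu/2}(N/n)^\kappa\psi(N)^\gamma.$$
This is (2.2), because the definition of $\theta$ gives
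$$\alpha^{1-\mu/2}(N/n)^\kappa=N^{-r}(N/n)^\kappa=(N^\theta/n)^\kappa\alpha^{(s_*-\mu)/2}.\qquad□\tag{4.4}$$

**5. Estimates of the Variance.** The same perturbation lemma controls the response to the noise.

THEOREM 5.1. *Under Assumptions 2.1 and 2.2, for the design of Theorem 3.1 and $1\le N\le cn$,*
$$E\|u_{n\alpha}-Eu_{n\alpha}\|_\mu^2\lesssim\frac{\sigma^2}{n}\alpha^{-\mu-1/2p}.$$
*If (2.1) holds, the two sides have the same order.*

*Proof.* By linearity and (4.3), $g-Eg=\sum w_i\varepsilon_ih_i$, where $h_i\in H_1$ and $h_i+TZh_i=T\phi(x_i)$. The variance is therefore $\sigma^2\sum w_i^2\|h_i\|_\mu^2$. Lemma 4.1 and (4.1) give
$$\|h_i\|_\mu\lesssim\alpha^{-\mu/2}|D\phi(x_i)|,\qquad\|h_i-T\phi(x_i)\|_\mu\lesssim\delta\alpha^{-\mu/2}|D\phi(x_i)|.\tag{5.1}$$
The upper bound now follows from $w_i\le2/n$ and $\sum w_i|D\phi(x_i)|^2\le4N$.

For the lower bound, $|Z_{jj}|\le\delta$ when $j\le N$. If $c$ is small, then
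$$\sum_iw_i\|T\phi(x_i)\|_\mu^2\ge(1-\delta)\sum_{j\le N}\frac{\lambda_j^{2-\mu}}{(\lambda_j+\alpha)^2}\gtrsim\alpha^{-\mu}N.$$
By the second estimate in (5.1), $\sum w_i\|h_i-T\phi(x_i)\|_\mu^2\lesssim\delta^2\alpha^{-\mu}N$. After decreasing $c$, the triangle inequality gives $\sum w_i\|h_i\|_\mu^2\gtrsim\alpha^{-\mu}N$.

Under (2.1), summation by parts gives $|D\phi(x)|^2\le A\operatorname{tr}D^2\le2AN$. Thus $\|h_i\|_\mu^2\lesssim\alpha^{-\mu}N$ for each $i$, and the Cauchy–Schwarz inequality yields
$$\sum_iw_i^2\|h_i\|_\mu^2\ge\frac{\big(\sum_iw_i\|h_i\|_\mu^2\big)^2}{\sum_i\|h_i\|_\mu^2}\gtrsim\frac{\alpha^{-\mu}N}{n}.\qquad□$$

*Proof of Theorem 2.3.* Take $c\le c_1/4$, and start from the design of Theorem 3.1 with $n_0=\lceil N/c_1\rceil\le n/2$ points. By (4.2), every $h\in H_1$ satisfies
$$|h^TZh|\le\delta|D^{-1}h|^2\le\tfrac12|T^{-1/2}h|^2=\tfrac12\big(\|h\|_0^2+\alpha\|h\|_1^2\big).$$
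Repeat the $k$th point $\lceil nw_k/2\rceil$ times, and add copies of the first point until there are $n$ in all. Give each of these points the weight $1/n$. The total weight at each original point is then at least half its former value.

With $\mathscr Q_nh=n^{-1}\sum h(x_i)Q(\cdot,x_i)$, it follows that $\mathscr Q_n+\alpha\ge\frac14(\mathscr Q+\alpha)$ as operators on $H_1$. Hence
$$\|\mathscr Q^a(\mathscr Q_n+\alpha)^{-1/2}\|\le2\alpha^{a-1/2}\qquad(0\le a\le\tfrac12).$$
The bias is the $H_1$ norm of $\alpha\mathscr Q^{(1-\mu)/2}(\mathscr Q_n+\alpha)^{-1}f$. Using the last bound with $a=(1-\mu)/2$ and with $a=(s-1)/2$, we see that it is at most $4\alpha^{(s-\mu)/2}\|f\|_s$.

The variance is $\sigma^2/n$ times the squared Hilbert–Schmidt norm of $\mathscr Q^{(1-\mu)/2}(\mathscr Q_n+\alpha)^{-1}\mathscr Q_n^{1/2}$. This operator has norm at most $2\alpha^{-\mu/2}$ and rank at most $n_0\lesssim N$, which gives (1.6). □

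**6. Lower Bounds for All Designs.** The periodic kernel is handled by the classical device of a test function that vanishes at the design points.

*Proof of Theorem 2.2(a) and of the lower bound in Theorem 2.4.* Divide $[0,1]$ into $2n$ equal intervals. At least $n$ of them have no design point in their interior. Fix a smooth function $\chi$ with compact support in $(0,1)$ and integral 1, and let $F$ be the sum of the functions $\chi(2nx-k)$ belonging to these intervals. Then $F(x_i)=0$ for all $i$, and $\int F\ge1/2$. Moreover,
$$\sum_j(1+|j|)^{2a}|\hat F_j|^2=O(n^{2a})\qquad(a>0),$$
by differentiation for integer $a$ and by Hölder's inequality otherwise. Testing (1.5) on the pair $F,1$ gives $k_n\gtrsim n^{-p\nu}$.

Now let $f=1$, so that $\|f\|_s=1$. By (1.2), $Eg=\sum_kc_kQ(\cdot,x_k)$ for some coefficients $c_k$. Put $m_j=\sum_kc_ke^{-2\pi\mathrm ijx_k}$. Then
$$\|Eg-f\|_\mu^2=\sum_j(1+|j|)^{-2r}|m_j-\delta_{j0}|^2.$$
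By the Cauchy–Schwarz inequality,
$$\tfrac12\le\Big|\int F-\sum_kc_kF(x_k)\Big|\lesssim n^r\|Eg-f\|_\mu.$$
The second form of the bound follows from (4.4) with $\kappa=r$. □

For Theorem 2.2(b) we construct a group of $I$ eigenfunctions and a group of $J$ eigenfunctions that no $n$-point design can keep apart. Arrange $M=IL$ indices in $I$ rows of length $L$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ that subtracts from each entry the mean of its row. The restricted isometry property in Lemma 6.1, and the sorting argument in Lemma 6.2, are borrowed from compressed sensing; see [4].

LEMMA 6.1. *There is an absolute constant $C_0\ge2$ with the following property. If $L\ge2$, $M\ge C_0J$ and $J\ge C_0L\ln M$, there are vectors $b_1,\dots,b_M\in\mathbb R^J$ with sum zero in each row, with $M^{-1}\sum b_kb_k^T=\mathrm{Id}$, and with*
$$\Big|\sum_kz_kb_k\Big|^2\approx J\,|\Pi z|^2\quad\text{whenever $z$ has at most $2L$ nonzero entries}.\tag{6.1}$$
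*The constants in (6.1) are absolute.*

*Proof.* By [8, Theorem II.13], if $m_2\le m_1/16$, all singular values of an $m_1\times m_2$ standard Gaussian matrix lie in $[\frac12\sqrt{m_1},\frac32\sqrt{m_1}]$, except with probability at most $2e^{-m_1/32}$.

Let $G$ be a $J\times M$ standard Gaussian matrix. Apply this bound to the restriction of $G$ to each space $\Pi(\mathbb R^S)$, where $S$ is a set of $2L$ indices. There are at most $M^{2L}\le e^{2J/C_0}$ such spaces. Apply it also to the transpose of the restriction of $G$ to the range of $\Pi$, which has dimension $M-I\ge M/2$.

For large $C_0$, all these bounds hold together with positive probability. The eigenvalues of $\Sigma=G\Pi G^T/M$ then lie in $[1/8,9/4]$. Take the $b_k$ to be the columns of $\Sigma^{-1/2}G\Pi$. □

LEMMA 6.2. *Let $b_k$ be as in Lemma 6.1. Let $\omega_k\ge0$ have sum at most $\bar\omega$, and let $R$ be a row in which at most $L/2$ of the $\omega_k$ are nonzero. Let $v\in\mathbb R^J$, let $h\in\mathbb R^M$ be constant on each row, and put*
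$$e_k=h_k-b_k^Tv,\qquad m_k=\omega_ke_k.$$
*Suppose that, for some $\alpha_1,\alpha_2>0$, the $m_k$ have sum $\alpha_1/\sqrt I$ on $R$ and sum zero on every other row, and that $\alpha_2v=\sum m_kb_k$. Then*
$$|v|\gtrsim\frac{\alpha_1(J/M)^{1/2}}{\alpha_2+\bar\omega J/L}.$$

*Proof.* Let $m^R$ be the restriction of $m$ to $R$, and let $y=\sum_{k\in R}m_kb_k$. Since $m^R$ has at most $L/2$ nonzero entries,
$$|\Pi m^R|^2=|m^R|^2-\frac{\alpha_1^2}{IL}\ge\frac{\alpha_1^2}{M}.$$
Hence (6.1) gives $|y|\gtrsim\alpha_1(J/M)^{1/2}$.

Take the inner product of $\alpha_2v=\sum m_kb_k$ with $v$. Since $\sum m_kh_k=0$ on every row other than $R$, we obtain
$$\sum_{k\notin R}\omega_ke_k^2=y^Tv-\alpha_2|v|^2\le|y|\,|v|.\tag{6.2}$$

Order the indices outside $R$ by decreasing $\omega_k$, and cut the list into sets $S_0,S_1,\dots$ of size $L$. For $i\ge1$, each weight in $S_i$ is at most the average weight in $S_{i-1}$. Also $\|\sum_{k\in S_i}b_kb_k^T\|\lesssim J$ by (6.1). Therefore
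$$\Big\|\sum_{k\notin R\cup S_0}\omega_kb_kb_k^T\Big\|\lesssim\bar\omega J/L.$$
Together with (6.2), this shows that $y'=\sum_{k\notin R\cup S_0}\omega_ke_kb_k$ satisfies $|y'|^2\lesssim(\bar\omega J/L)|y||v|$.

Finally, $\alpha_2v-y'=\sum_{k\in R\cup S_0}m_kb_k$ is a sum of at most $2L$ terms. Because $\Pi$ acts on each row separately, (6.1) gives
$$|\alpha_2v-y'|\gtrsim J^{1/2}|\Pi m^R|\gtrsim|y|.$$
Thus $|y|\lesssim\alpha_2|v|+(\bar\omega J/L)^{1/2}(|y||v|)^{1/2}$. This implies $|y|\lesssim(\alpha_2+\bar\omega J/L)|v|$, and the lemma follows. □

*Proof of Theorem 2.2(b).* Here $\kappa=q+1/2$ and $p(s_*-2)\le q$, so $\theta<2$. For large $n$, put
$$J=\lceil N\rceil,\qquad L=\Big\lfloor\frac{J}{2C_0\ln n}\Big\rfloor,\qquad I=\Big\lceil\frac{C_0n}{L}\Big\rceil,\qquad M=IL.$$
Since $n^{1/\theta}\le N\le n$, we have
$$C_0n\le M\le(C_0+1)n,\qquad I\approx(n/N)\ln n\to\infty,\qquad I/J\to0.$$
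In particular, Lemma 6.1 applies for large $n$. Choose a subsequence $n_t$, $t\ge1$, so sparse that the corresponding integers satisfy
$$2I_t\le J_t,\qquad2J_t\le I_{t+1},\qquad2^t\le\ln n_t,\qquad\sum_t2^tI_t^{1-2p}<\infty.$$

We first define the kernel. Fix $t$, and omit it from $I,J,L,M$. Divide $A_t=[2^{-t-1},2^{-t}]$ into $M$ equal cells. Let $\chi_k$ be one arch of a sine on the $k$th cell and zero elsewhere, scaled so that $\int\chi_k^2=1/M$. Then $\chi_k^2\le2^{t+2}$. Assign eigenfunctions and eigenvalues as follows.

* The indices $I\le j<2I$ receive the $I$ functions $\sqrt I\sum_{k\in R}\chi_k$, one for each row $R$, with eigenvalue $I^{-2p}$.
* The indices $J\le j<2J$ receive the $J$ components of $\sum_kb_k\chi_k$, with eigenvalue $J^{-2p}$.
* Each index $j$ not used for any $t$ receives the function equal to $2\sin2\pi jx$ on $[\frac12,1]$ and to 0 elsewhere, with eigenvalue $j^{-2p}$.

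These functions are continuous, and they are orthonormal by Lemma 6.1. The eigenvalues are nonincreasing and lie between $j^{-2p}$ and $4^pj^{-2p}$. By (6.1), $|b_k|^2\lesssim J$, so the two groups on $A_t$ contribute $O(2^tI_t^{1-2p})$ to $Q=\sum\lambda_j\phi_j\otimes\phi_j$ in the uniform norm. Hence $Q$ is continuous. It arises from $W=L^2[0,1]$ and $K=\sum\lambda_j^{1/2}\phi_j\otimes\phi_j$.

Now let $n=n_t$ and take any design. The numbers $\omega_k=\sum_iw_i\chi_k(x_i)^2$ have sum at most $2^{t+2}\le4\ln n$. At most $n\le M/2$ of them are nonzero, so some row $R$ contains at most $L/2$ nonzero ones.

Let $f$ lie in the span of the first group on $A_t$, with coefficient vector $\mathbf f\in\mathbb R^I$. Let $\mathbf g\in\mathbb R^I$ and $v\in\mathbb R^J$ be the coefficient vectors of $Eg$ in the two groups. On the $k$th cell, $f-Eg=e_k\chi_k$, where $e_k=h_k-b_k^Tv$ and $h_k$ is $\sqrt I$ times the entry of $\mathbf f-\mathbf g$ for the row of $k$. With $m_k=\omega_ke_k$, equation (1.2) gives
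$$\alpha I^{2p}\,\mathbf g_{R'}=\sqrt I\sum_{k\in R'}m_k\quad\text{for each row }R',\qquad\alpha J^{2p}v=\sum_km_kb_k.$$

There are two cases. If $|\mathbf f-\mathbf g|>\frac12|\mathbf f|$ for some $\mathbf f$, then, since $I\le N$,
$$\frac{\|Eg-f\|_\mu}{\|f\|_s}\ge\tfrac12I^{p\mu-ps}=\tfrac12I^{-q-r}\ge\tfrac12I^{-q}N^{-r}.$$

Otherwise the linear map $\mathbf f\mapsto\mathbf g$ is invertible, and there is an $\mathbf f$ with $|\mathbf f|\le2$ for which $\mathbf g$ is the coordinate vector of the row $R$. Apply Lemma 6.2 with $\alpha_1=\alpha I^{2p}$, $\alpha_2=\alpha J^{2p}\le4^p$ and $\bar\omega J/L\lesssim(\ln n)^2$. This gives
$$\frac{\|Eg-f\|_\mu}{\|f\|_s}\ge\frac{J^{p\mu}|v|}{2I^{ps}}\gtrsim I^{-q}N^{-r}(N/n)^{1/2}(\ln n)^{-2}.$$

The design was arbitrary, and $I\approx(n/N)\ln n$. The two cases together therefore give
$$\mathscr B_{n\alpha}\gtrsim N^{-r}(N/n)^{q+1/2}(\ln n)^{-q-2}.$$
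By (4.4), this is the required bound. □
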